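# The Sharp Order of the Number of Iterations for Sparse Recovery with Multiple Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiple orthogonal least squares (MOLS) selects $M$ columns per iteration. We determine, up to absolute constants, the worst-case number of iterations it needs to recover a $K$-sparse signal, for every $M\le K$, every isometry constant $\delta<1$ and every accuracy. At fixed accuracy and large $K$ this number has order $K/[(1-\delta)(1+M\sqrt{1-\delta^2})]$, so selecting $M$ columns gains a factor $1+M\sqrt{1-\delta^2}$ rather than $M$. For $\delta\to0$ we also find the exact leading term. Li and Zhang stated that $\lceil 6K/M\rceil$ iterations suffice when $\delta_{7K}\le0.094$. We strengthen their statement for $M\le6$ and disprove it for every $M\ge7$.

**Key words** sparse recovery; multiple orthogonal least squares; restricted isometry property; iteration complexity

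**2010 MR Subject Classification** 94A12; 65F22

## 1 Introduction

We consider the recovery of a $K$-sparse vector $x\in\mathbb R^n$ from
$$y=Ax+w,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has unit columns and $w$ is arbitrary noise. The MOLS algorithm of Wang and Li [2] is given in Table 1. For $M=1$ it is orthogonal least squares (OLS).

**Definition 1.1** ([3]) The restricted isometry constant $\delta_s$ is the least $\delta$ such that $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $s$-sparse $v$.

**Table 1** The MOLS iteration

| Step | Operation |
|---|---|
| Initialize | $T^0=\emptyset$, $x^0=0$, $r^0=y$ |
| Identify | $S^{k+1}$ consists of $M$ indices $i\notin T^k$ with the smallest $\Vert P^\perp_{T^k\cup\{i\}}y\Vert$ |
| Enlarge | $T^{k+1}=T^k\cup S^{k+1}$ |
| Estimate | $x^{k+1}$ minimizes $\Vert y-Av\Vert$ over $v$ supported on $T^{k+1}$ |
| Update | $r^{k+1}=y-Ax^{k+1}$ |

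The guarantee in [2] needs an isometry constant of order $\sqrt{M/K}$. Kim, Wang, Nguyen and Shim [4] obtained recovery in $\max\{K,\lfloor8K/M\rfloor\}$ iterations under $\delta_{\lfloor7.8K\rfloor}\le0.155$. For OLS, $\lceil2.8K\rceil$ iterations suffice under a suitable isometry condition [5]. None of these counts is below $K$. The main theorem of Li and Zhang [1, Theorem 2.2] asserts a full speed-up: if $\theta$ support indices are missing after $k$ iterations, then
$$\delta_{Mk+7\theta}\le0.094\quad\Longrightarrow\quad\|r^{k+\lceil6\theta/M\rceil}\|\le\xi\|w\|,\tag{1.2}$$
with a constant $\xi>10$.

This paper replaces (1.2) by matching upper and lower bounds that hold for all $\delta<1$. The answer has three terms. The first is proportional to $K$, and for large $M$ it grows like $(1-\delta)^{-3/2}K/M$. The exponent $3/2$ comes from the normalization in the MOLS selection rule. The second term is logarithmic in the accuracy and does not decrease with $M$, which is why (1.2) fails for large $M$. The third comes from an interaction between the first two.

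Section 2 gives the basic observations and states the results. Section 3 proves the main theorem, and Section 4 concludes. The appendices contain the technical estimates and the constructions.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $A'$ is the transpose, and $T=\operatorname{supp}x$. The columns indexed by $S$ form $A_S$, $P_S$ projects onto their span, and $P_S^\perp=I-P_S$. For $\delta\in(0,1)$ put
$$\mu=1-\delta,\quad L=1+\delta,\quad\kappa=\frac L\mu,\quad\sigma=\sqrt{1-\delta^2},\quad\ell=\ln\frac1\sigma,\quad\omega=\operatorname{arcosh}\frac1\delta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. MOLS runs without a stopping rule, and ties are broken arbitrarily.

## 2 Sparse Recovery With MOLS

### 2.1 Observations

Put $g^k=A'r^k$ and $h_i^k=\|P_{T^k}^\perp A_i\|^2$. We call $|g_i^k|/\sqrt{h_i^k}$ the *score* of an index $i\notin T^k$.

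**Lemma 2.1** ([2], Proposition 1) The set $S^{k+1}$ consists of $M$ indices with the largest scores.

If the $h_i^k$ are small, $M$ columns with large scores may together remove little more of the residual than one of them does. Each $h_i^k$ can be as small as $\sigma^2$. Part (c) below shows that their geometric mean over a run is nevertheless at least $\sigma$.

Let $\lambda_k$ be the least score in $S^{k+1}$, and put
$$\pi_k=\max\Big\{1,\ \frac1L\sum_{i\in S^{k+1}}h_i^k\Big\}.$$

**Lemma 2.2** Let $U\supseteq T^t$ and $\delta_{|U|}\le\delta$. For $k<t$ put $S=S^{k+1}$, $R=U\setminus T^k$ and $H=A_R'P_{T^k}^\perp A_R$.

(a) $\mu I\preceq H\preceq LI$, and $\sigma^2\le h_i^k\le1$ for $i\in R$.

(b) $\|r^k\|^2-\|r^{k+1}\|^2\ge\max\{\|g_S^k\|^2/L,\ \pi_k\lambda_k^2\}$, and $|g_i^k|\le\lambda_k$ for $i\in R\setminus S$.

(c) If $\mathcal I\subseteq\{0,\dots,t-1\}$ has $s\ge1$ elements, then $\sum_{k\in\mathcal I}\pi_k\ge s\max\{1,M\sigma^{t/s}/L\}$.

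**Proof** (a) The matrix $H^{-1}$ is a principal submatrix of $(A_U'A_U)^{-1}$, which gives the first claim. The bound $h_i^k\ge\sigma^2$ is [6, Lemma 3]. To see it directly, note that the Gram matrix $G$ of $T^k\cup\{i\}$ satisfies $G+\sigma^2G^{-1}\preceq2I$, and that $(G^{-1})_{ii}=1/h_i^k$.

(b) The decrease equals $(g_S^k)'(H_{SS})^{-1}g_S^k\ge\|g_S^k\|^2/L\ge\lambda_k^2\sum_{i\in S}h_i^k/L$. It is also at least the decrease produced by one selected column, which is that column's squared score. The last claim follows from Lemma 2.1 and $h_i^k\le1$.

(c) The $Mt$ eigenvalues of $A_{T^t}'A_{T^t}$ lie in $[\mu,L]$ and have mean $1=(\mu+L)/2$. The logarithm lies above its chord on $[\mu,L]$, so the determinant is at least $\sigma^{Mt}$. Block elimination and Hadamard's inequality give
$$\prod_{k<t}\ \prod_{i\in S^{k+1}}h_i^k\ge\sigma^{Mt}.$$
All factors are at most $1$, so the product over $k\in\mathcal I$ obeys the same bound. Now apply the arithmetic–geometric mean inequality to its $Ms$ factors. □

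### 2.2 Main Results

Let $N=N(K,M,\delta,\varepsilon)$ be the least $t$ such that
$$\|r^t\|\le2\|w\|+\varepsilon\|y\|\tag{2.1}$$
holds for every $A$ with unit columns and $\delta_{K+Mt}\le\delta$, every $K$-sparse $x$ and every $w$. The case $\varepsilon=0$ is stable recovery in the sense of (1.2). A residual bound also controls the signal error, since $\|x^t-x\|\le(\|r^t\|+\|w\|)/\sqrt\mu$.

**Theorem 2.3** Let $K\ge2$, $1\le M\le K$, $0<\delta<1$ and $0\le\varepsilon\le1/2$. Put
$$\Phi=\frac{K}{(1-\delta)(1+M\sqrt{1-\delta^2})},\qquad\Lambda=\min\Big\{K,\frac{\ln(1/\varepsilon)}\omega\Big\},\qquad Z=\frac{\ell\Lambda}{\ln(e+\ell\Lambda/\Phi)},$$
where $\Lambda=K$ if $\varepsilon=0$. Then
$$N\asymp\Phi+\Lambda+Z.\tag{2.2}$$
Moreover, put $X=\frac KM+(1-\frac1M)\Lambda$. As $\delta\to0$, uniformly in $K$, $M$ and $\varepsilon\le\delta/2$,
$$(1-\delta)X-2\le N\le(1+o(1))X+1.\tag{2.3}$$
All the lower bounds hold already for $w=0$ and for every tie-breaking rule.

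**Proof** See Section 3. □

None of the three terms in (2.2) can be dropped. For example, take $\varepsilon=0$ and $M=\lceil\kappa^\alpha\rceil\le K$ with $\alpha$ fixed, and let $\delta\to1$. Then (2.2) gives the following orders.

| Range of $\alpha$ | $0\le\alpha\le\frac12$ | $\frac12<\alpha<\frac32$ | $\alpha=\frac32$ | $\alpha>\frac32$ |
|---|---|---|---|---|
| Order of $N/K$ | $\kappa$ | $\kappa^{3/2-\alpha}$ | $\ln\kappa/\ln\ln\kappa$ | $1+1/(2\alpha-3)$ |

The next two theorems give explicit constants. In both, $k\ge0$, $t\ge1$, $\theta=|T\setminus T^k|$ and $\delta_{M(k+t)+\theta}\le\delta<1$.

**Theorem 2.4** We have
$$\|r^{k+t}\|^2\le\|w\|^2+4\Big(1-\frac1{\sqrt\kappa}+\frac2\sigma\sqrt{\frac\theta{Mt}}\Big)^t\|r^k\|^2.\tag{2.4}$$
If $k=0$ and $t=K+s$, where $s\ge1$ satisfies $s\max\{1,M\sigma^{1+K/s}/L\}\ge4K/\mu$, then $\|r^t\|\le\|w\|$.

**Proof** See Appendix A. □

**Theorem 2.5** For $\eta\in(0,1)$ put
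$$c=\frac{\max\{L,\mu/(1-\eta^2)\}}{1-\eta},\qquad C=\frac{cL}{(1-\eta)^2\sigma^4},\qquad q=\frac{2(1-\sigma)}{\mu\eta^3},$$
and suppose that $q\le\eta(2-\eta)$.

(a) If $d\ge0$ is an integer and $t\ge C\theta/M+(1-1/M)d$, then
$$\|r^{k+t}\|^2\le\frac c\mu\|w\|^2+q^{d+1}\|r^k\|^2.$$

(b) If $t\ge C\theta$, or if $q\le\mu/(\mu+c)$ and $t\ge\lceil C/M\rceil\theta$, then $\|r^{k+t}\|^2\le(c/\mu)\|w\|^2$.

**Proof** See Appendix B. □

**Corollary 2.6** (a) For every $M$ and every integer $d\ge0$, if $t\ge3.56\,\theta/M+d$ and $\delta_{M(k+t)+\theta}\le0.094$, then
$$\|r^{k+t}\|^2\le1.73\|w\|^2+0.363^{d+1}\|r^k\|^2.$$

(b) If $M\le6$ and $\delta_{Mk+7\theta}\le0.094$, then $\|r^{k+\lceil4/M\rceil\theta}\|\le1.32\|w\|$. This implies (1.2).

(c) If $7\le M\le K$, then (1.2) is false. It remains false if $0.094$ is replaced by any smaller positive number.

**Proof** If $\theta=0$, then $\|r^k\|\le\|w\|$, so assume $\theta\ge1$. For $\delta=0.094$ and $\eta=0.3$ we have $c/\mu<1.73$, $C<3.56$ and $q<0.363<\mu/(\mu+c)$. Theorem 2.5 gives (a). It also gives (b), because $M\lceil4/M\rceil\le6$ for $M\le6$.

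For (c), Proposition C.1 with $d=K$ and $j=0$ gives a noiseless example with $r^{K-1}\ne0$, whereas $\lceil6K/M\rceil\le K-1$. □

**Remark 2.7** (Comparison with [1]) In the notation of [1], the passage from (3.13) to (3.17) uses $|F_{L-1}^k|=2^{L-1}M-1$. This fails for $L=1$ and $M>1$, because $F_0^k$ is empty. Once the necessary term $\Lambda$ is included, the coefficient $6$ of $K/M$ drops to $3.56$ at $\delta=0.094$. It tends to the optimal value $1$ as $\delta\to0$.

**Remark 2.8** (Comparison with [4, 5]) These results give at least $K$ iterations and need a small isometry constant. For any fixed $\delta<1$, Theorem 2.3 gives $O(K/M+\ln(1/\varepsilon))$ iterations. The isometry order is then $O(K)$ whenever $M\ln(1/\varepsilon)\le K$. For $M=1$, (2.3) replaces the $2.8K$ of [5] by $(1+o(1))K+1$. For exact recovery with large $M$, however, our isometry order exceeds the one stated in [4].

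**Remark 2.9** (Comparison with [7, 8]) These papers treat generalized orthogonal matching pursuit, which ranks the unnormalized numbers $|g_i^k|$, and obtain $\max\{K,8K/M\}$ iterations. Xu [7] asked whether $O(K/M)$ iterations suffice. He proved this for signals of bounded dynamic range when $M\le\sqrt K$, and observed numerically that rapidly decaying signals need $K$ iterations. Theorem 2.3 answers the corresponding question for MOLS.

## 3 Proof of Theorem 2.3

We use the elementary bounds
$$\Phi\ge\frac1{2\mu},\qquad\omega\ge\tanh\omega=\sigma\ge\sqrt\mu,\qquad\frac\delta2\le e^{-\omega}<\delta,\qquad\ell\le\frac12\ln\frac1\mu,\qquad\varepsilon\le e^{-\omega\Lambda}.\tag{3.1}$$
Residual norms do not increase, so an example violating (2.1) at time $t$ shows that $N>t$.

**Step 1: proof of (2.3).** In Theorem 2.5 take $\eta=1/\ln(1/\delta)$. As $\delta\to0$ we have $c\to1$, $C\to1$, $q/\eta\to0$ and $\ln(1/q)=(2+o(1))\omega$. Let $d=\lfloor2\ln(1/\varepsilon)/\ln(1/q)\rfloor$, with $d=\infty$ if $\varepsilon=0$. The two parts of Theorem 2.5 give
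$$N\le\Big\lceil\frac{CK}M+\Big(1-\frac1M\Big)\min\{d,CK\}\Big\rceil\le(1+o(1))X+1.\tag{3.2}$$
This bound is uniform over all $\varepsilon\le1/2$.

Now let $\delta\le1/4$ and $\varepsilon\le\delta/2$, so that $\Lambda\ge1$. Apply Proposition C.1 with $d=\lfloor\Lambda\rfloor$ and $j=\lfloor(1-\delta)(K-d+1)/M\rfloor$. Since $\mu^3\ge\delta$,
$$\|r^{d-1+j}\|/\|y\|\ge\mu^{3/2}\sqrt\delta\,e^{-(d-1)\omega}>e^{-d\omega}\ge\varepsilon.$$
Hence $N\ge d+j\ge(1-\delta)X-2$.

**Step 2: the upper bound in (2.2).** Since $K/M\le2\Phi$, (3.2) settles the case where $\delta$ is below some absolute constant $\delta_0$. Let $\delta\ge\delta_0$, so that $\omega\sqrt\kappa\lesssim1$.

Suppose that (2.1) fails at time $t$. Then $\|r^t\|^2-\|w\|^2>\varepsilon^2\|y\|^2$, and Lemma A.1 applies with $k=0$. Let $t_1$ count the iterations with $p_j>1/2$, and let $t_2=t-t_1$.

Each of the $t_2$ iterations selects an index of $T$, so $t_2\le K$. By (A.2), we also have $\varepsilon^2\le4\exp(-t_2/(2\sqrt\kappa))$, so $t_2\le8\sqrt\kappa\ln(1/\varepsilon)$. Thus $t_2\lesssim\Lambda$.

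Assume $t_1\ge1$. By (A.1), the sum of $\pi_j$ over the $t_1$ iterations is at most $16K/\mu$. Lemma 2.2(c) and $L\le2$ then give $t_1(1+M\sigma^{t/t_1})\le48K/\mu$. Consequently $t_1\sigma^{t_2/t_1}\le48\Phi$, that is,
$$t_1\ln\frac{t_1}{48\Phi}\le\ell t_2\lesssim\ell\Lambda.$$
Put $v=\ell\Lambda/\Phi$. If $t_1\ge48\Phi\sqrt{e+v}$, this inequality gives $t_1\lesssim Z$. Otherwise $t_1\lesssim\Phi(1+v/\ln(e+v))=\Phi+Z$. Since $\Phi\ge1/2$, we conclude that $N\lesssim\Phi+\Lambda+Z$.

**Step 3: $N\gtrsim\Phi$.** Fix a sufficiently small absolute constant $\mu_0\le1/128$.

If $\mu>\mu_0$, then $\Phi\lesssim K/M$. Taking $A=I$ and a signal with $K$ equal entries gives $N\ge3K/(4M)$.

If $\mu\le\mu_0$, put $t=\lfloor\Phi/320\rfloor$. Since $N\ge1$, we may assume $t\ge1$. Both $2M$ and $t(M\sigma+5)$ are at most $K/(64\mu)$. Proposition D.1(a) therefore gives $N>t$.

**Step 4: $N\gtrsim\Lambda$.** Put $v=\Lambda-\frac3{2\omega}\ln\frac1\mu$. If $v>0$, apply Proposition C.1 with $d=\lceil v\rceil$ and $j=0$. It gives $\|r^{d-1}\|>e^{-\omega\Lambda}\|y\|$, so $N\ge v$. By (3.1) and $\ln(1/\mu)\le\mu^{-1/2}$, we have $v\ge\Lambda-3\Phi$. Step 3 now gives the claim.

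**Step 5: $N\gtrsim Z$.** If $\mu>\mu_0$, then $Z\lesssim\Lambda$. So we may assume that $\mu\le\mu_0$ and $Z\ge\max\{\Phi,\Lambda\}$. Then $\ell\Lambda\ge\Phi$, and (3.1) gives
$$\Lambda\ge\frac1{\mu\ln(1/\mu)}.\tag{3.3}$$
Also $M\ge2$, since $M=1$ would give $\Phi\ge K/(2\mu)>\ell\Lambda$.

Let $s$ be the largest odd integer not exceeding $Z/\Lambda$. Put $d=\lfloor\Lambda/64\rfloor$ and $t=sd$. By (3.3), $\Lambda/128\le d\le\min\{K/2,K-2\}$. Moreover,
$$\frac Z{3\Lambda}\le s\le\ell,\qquad\sigma^{1/s}=e^{-\ell/s}\le\frac\Phi{\ell\Lambda}.$$
For $\mu_0$ small enough, it follows that
$$tM\sigma^{1+1/s}\le\frac{M\sigma\Phi}{64}\le\frac K{64\mu},\qquad sM+t(2s+1)\le K\ell(2\ell+2)\le\frac K{64\mu}.$$
Proposition D.1(b) thus gives an example with $\|r^{d+t}\|\ge\sqrt3/2$. By (3.1) and (3.3),
$$\varepsilon\|y\|\le\mu^{-3/2}e^{-\omega\Lambda/2}\le\mu^{-3/2}\exp\Big(-\frac1{2\sqrt\mu\ln(1/\mu)}\Big)<\frac12,$$
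again for $\mu_0$ small enough. Hence $N>sd\ge Z/384$. □

## 4 Conclusion

The worst-case number of MOLS iterations under the restricted isometry property has order $\Phi+\Lambda+Z$ for all values of the parameters. For small $\delta$, its leading term is $K/M+(1-1/M)\Lambda$. We have not determined the best constants in (2.2) when $\delta$ is not small.

## Appendix A

Inequality (A.3) below is a standard step in the analysis of greedy algorithms; see [9, 10] and [1, (D.4)]. The quantity $V_j$ is modelled on the Lyapunov functions of accelerated gradient methods [11].

**Lemma A.1** Let $\theta=|T\setminus T^k|$, $\delta_{M(k+t)+\theta}\le\delta$ and $\|r^{k+t}\|>\|w\|$. For $k\le j\le k+t$ put $F_j=T\setminus T^j$ and
$$V_j=\|r^j\|^2-\|w\|^2+\mu\|x_{F_j}\|^2.$$
For $k\le j<k+t$ put $p_j=2\lambda_j\|x_{F_j}\|_1/V_j$. Then
$$\sum_j\pi_jp_j^2<\frac{4\theta}\mu,\tag{A.1}$$
$$V_k\le4\|r^k\|^2,\qquad V_{j+1}\le\min\Big\{1,\ 1-\frac{1-p_j}{\sqrt\kappa}\Big\}V_j.\tag{A.2}$$
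If $p_j<1$, then $S^{j+1}$ meets $T$.

**Proof** All $V_j$ are positive. Since $r^j-w=A(x-x^j)$ and $g^j$ vanishes on $T^j$,
$$2\langle g^j,x_{F_j}\rangle=2\langle r^j,r^j-w\rangle=\|r^j\|^2-\|w\|^2+\|A(x-x^j)\|^2\ge V_j.\tag{A.3}$$
In particular, $F_j\ne\emptyset$ and $V_k\le4\|r^k\|^2$.

Let $B=S^{j+1}\cap T$, $a=\|x_B\|$ and $\Delta=\|r^j\|^2-\|r^{j+1}\|^2$. Then $V_j-V_{j+1}=\Delta+\mu a^2\ge0$. Split the inner product in (A.3) over $B$ and $F_{j+1}$. Lemma 2.2(b) gives
$$(1-p_j)V_j\le2a\sqrt{L\Delta}\le\sqrt\kappa\,(\Delta+\mu a^2).$$
This proves (A.2) and the last assertion.

Put $\Psi_j=\mu\|x_{F_j}\|_1^2/V_j$, so that $0<\Psi_j\le|F_j|$. Since $\|x_{F_j}\|_1\le\|x_{F_{j+1}}\|_1+a\sqrt{|B|}$, the Cauchy–Schwarz inequality gives
$$\mu\|x_{F_j}\|_1^2\le(\Psi_{j+1}+|B|)(V_{j+1}+\mu a^2).$$
The last factor equals $V_j-\Delta$, and $\Delta\ge\pi_j\lambda_j^2$. Therefore
$$\Psi_{j+1}+|B|\ge\Psi_j\Big(1+\frac\Delta{V_j}\Big)\ge\Psi_j+\frac\mu4\pi_jp_j^2.$$
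Summing over $j$ yields $\frac\mu4\sum_j\pi_jp_j^2\le\Psi_{k+t}+\theta-|F_{k+t}|-\Psi_k<\theta$. □

**Proof of Theorem 2.4** We may assume $\|r^{k+t}\|>\|w\|$. Since $\pi_j\ge M\sigma^2/L$, (A.1) shows that the mean of the $p_j$ is at most $(2/\sigma)\sqrt{\kappa\theta/(Mt)}$. Multiplying the inequalities (A.2) and using the arithmetic–geometric mean inequality gives (2.4).

If $k=0$ and $t=K+s$, at least $s$ iterations select no index of $T$, and these have $p_j\ge1$. Under the stated condition on $s$, Lemma 2.2(c) then contradicts (A.1). □

## Appendix B

**Proof of Theorem 2.5** Renumber the iterations so that $k=0$. The argument does not use $T^0=\emptyset$. Let $U=T\cup T^t$, and let $z$ be supported on $U$ with $Az=P_Uy$. Put $R_j=U\setminus T^j$ and $e_j=\|P_{T^j}^\perp Az\|^2$. Then
$$\|r^j\|^2=e_j+\|P_U^\perp w\|^2,\qquad\mu\|z-x\|^2\le\|P_Uw\|^2,\qquad\mu\|z_{R_j}\|^2\le e_j\le L\|z_{R_j}\|^2.$$

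Let $\zeta_1\ge\zeta_2\ge\cdots$ be the magnitudes of the entries of $z_{R_0}$, followed by zeros. Put $f(u)=\int_u^\infty\zeta_{\lceil v\rceil}^2\,dv$. Since $|R_0\cap T|=\theta$, we have $f(\theta)\le\|z-x\|^2$. If $e_t\le cf(\theta)$, then $\|r^t\|^2\le(c/\mu)\|w\|^2$ and both parts hold. Assume from now on that $e_t>cf(\theta)$.

The function $f$ is strictly decreasing where it is positive, and $e_0\le cf(0)$. So for each $E\in[e_t,e_0]$ there is a unique $u(E)\in[0,\theta)$ with $cf(u(E))=E$. Put $J(E)=\lfloor u(E)\rfloor+1$. For $E'\le E$ in this interval,
$$u(E')-u(E)\ge\frac{E-E'}{c\,\zeta_{J(E)}^2}.\tag{B.1}$$
Also $L\|z_{R_j}\|^2\ge e_j>Lf(J(e_j))$, so $R_j$ contains one of the $J(e_j)$ largest entries. Hence
$$e_j\ge\mu\,\zeta_{J(e_j)}^2.\tag{B.2}$$
Call iteration $j$ *fast* if $e_{j+1}<qe_j$, and *slow* otherwise. Its *advance* is $u(e_{j+1})-u(e_j)$.

*A fast iteration advances by at least $1/C$.* By (B.1) and (B.2), its advance is at least $(1-q)\mu/c$. This is at least $1/C$ because $1-q\ge(1-\eta)^2$.

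*A slow iteration advances by at least $M/C$.* Write $g=g^j$ and $R=R_j$. With $H$ as in Lemma 2.2, we have $g_R=Hz_R$ and $e_j=z_R'Hz_R$. Since $(\lambda-\sigma)^2\le2(1-\sigma)\lambda$ on $[\mu,L]$, the vector $b=g_R-\sigma z_R$ satisfies
$$\frac{\|b\|^2}{\mu\eta^2}\le\eta qe_j\le\eta e_{j+1}.\tag{B.3}$$

Let $\gamma_1\le\dots\le\gamma_M$ be the values $|g_i|$ for $i\in S^{j+1}$, and let $S_l$ hold the indices of the first $l$ of them. Put
$$E_l=e_{j+1}+\frac{\gamma_1^2+\dots+\gamma_l^2}L,\qquad\tau_l=\frac{\gamma_l}{(1-\eta)\sigma^2}.$$
By Lemma 2.2, $e_{j+1}=E_0\le\dots\le E_M\le e_j$. The same lemma gives $|g_i|\le\gamma_l/\sigma=(1-\eta)\sigma\tau_l$ on $R_{j+1}\cup S_l$. Moreover,
$$E_l\le\sum_{i\in R_{j+1}}Lz_i^2+\sum_{i\in S_l}\frac{g_i^2}L.$$
We bound each term on the right.

- If $|z_i|>\tau_l$, then $|g_i|\le\sigma|z_i|$ and $|b_i|\ge\eta\sigma|z_i|$. The term is at most $Lz_i^2\le b_i^2/(\mu\eta^2)$.
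- If $|z_i|\le\tau_l$, use $g_i^2\le\sigma^2z_i^2/(1-\eta^2)+b_i^2/\eta^2$. The term is at most $(1-\eta)cz_i^2+b_i^2/(\mu\eta^2)$.

Together with (B.3), this gives $E_l\le c\sum_{\zeta_i\le\tau_l}\zeta_i^2$. Hence $u(E_l)\ge\#\{i:\zeta_i>\tau_l\}$, and so $0<\zeta_{J(E_l)}\le\tau_l$. By (B.1),
$$u(E_{l-1})-u(E_l)\ge\frac{\gamma_l^2}{cL\tau_l^2}=\frac1C.$$
Summing over $l$ proves the claim.

*Counting the iterations.* The total advance is less than $\theta$. If $t_f$ iterations are fast, then
$$Mt-(M-1)t_f<C\theta.$$
Under the hypothesis of (a), this forces $t_f\ge d+1$. Thus $e_t\le q^{d+1}e_0$, and (a) follows. The same inequality gives $t<C\theta$, which contradicts the first hypothesis of (b).

Finally, let $q\le\mu/(\mu+c)$. If $J(e_j)=J(e_{j+1})=J$, then (B.2) gives $e_j-e_{j+1}\le c\zeta_J^2\le(c/\mu)e_{j+1}$, so iteration $j$ is slow. Hence $J(e_j)$ increases during any $\lceil C/M\rceil$ consecutive iterations. If $t\ge\lceil C/M\rceil\theta$, we get $u(e_t)\ge\theta$, a contradiction. □

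## Appendix C

Call $A$ *admissible* if it has unit columns and $\mu I\preceq A'A\preceq LI$. We specify such matrices through their Gram matrices. In Appendices C and D, $w=0$. Orthonormal columns orthogonal to all the others are appended when needed to make $n\ge K+Mt$, and these always have score zero. One may instead take a direct sum with a wide restricted isometry matrix to obtain examples with $m\ll n$.

The first construction adapts the classical tridiagonal example for first-order methods [11].

**Proposition C.1** Let $1\le d\le K$. There are an admissible $A$ and a $K$-sparse $x\ne0$ such that, for all integers $j\ge0$ with $jM\le K-d+1$,
$$\|r^{d-1+j}\|\ge\mu^{3/2}e^{-(d-1)\omega}\Big(1-\frac{jM}{K-d+1}\Big)^{1/2}\|y\|.$$

**Proof** Let $B_l=\{l\}$ for $l<d$, and let $B_d=\{d,\dots,K\}$. Let $v_l$ be the indicator of $B_l$, scaled to unit length. Put
$$G_0=I-\frac\delta2\sum_{l<d}(v_lv_{l+1}'+v_{l+1}v_l'),\qquad x=\sum_{l\le d}a_lv_l,\qquad a_l=\sinh((d+1-l)\omega).$$
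The matrix $G_0$ has unit diagonal, and $\|G_0-I\|=\delta\cos\frac\pi{d+1}<\delta$. Since $a_{l-1}+a_{l+1}=2a_l/\delta$ and $a_{d+1}=0$, we have $G_0x=(a_1-\delta a_2/2)v_1$.

Take $A_T'A_T=G_0$, so that $\|y\|\le a_1$. Add sets $W_1,\dots,W_d$ of $M$ columns each, all mutually orthonormal. Each column in $W_l$ has inner product $\beta_l>0$ with $A_l$ and is orthogonal to the other columns of $A_T$. Choose the $\beta_l$ so that $\beta_{l+1}x_{l+1}<\sigma\beta_lx_l$, and so small that $A$ is admissible.

We claim that $T^k\subseteq\bigcup_{l\le k}(B_l\cup W_l)$ for $k\le d$. Suppose this holds for some $k<d$. Then $g^k=A'A(x-x^k)$ vanishes on $B_l$ for $l\ge k+2$, and equals $\beta_lx_l$ on $W_l$ for $l\ge k+1$. Every score lies between $|g_i^k|$ and $|g_i^k|/\sigma$. So the $M$ indices of $W_{k+1}$ have strictly larger scores than all indices outside $\bigcup_{l\le k+1}(B_l\cup W_l)$. This proves the claim.

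It follows that $T^{d-1+j}$ contains at most $jM$ indices of $B_d$. Therefore
$$\|r^{d-1+j}\|^2\ge\mu\Big(1-\frac{jM}{K-d+1}\Big)a_d^2.$$
Finally, $a_d/a_1\ge(1-e^{-2\omega})e^{-(d-1)\omega}\ge\mu e^{-(d-1)\omega}$. □

## Appendix D

The second construction makes the determinant estimate of Lemma 2.2(c) essentially tight along an actual run of MOLS.

**Proposition D.1** Let $\mu\le1/4$, $K\ge2$, $M\le K$ and $t\ge1$. Consider either of the following cases:

(a) $d=0$, $s=2$ and $\gamma=\sigma$;

(b) $M\ge2$, $1\le d\le\min\{K/2,K-2\}$, $s$ is odd, $t=sd$ and $\gamma=\sigma^{1+1/s}$.

Suppose that
$$sM+t(M\gamma+2s+1)\le\frac K{32\mu}.\tag{D.1}$$
Then there are an admissible $A$ and a $K$-sparse $x$ with $\|r^{d+t}\|\ge\sqrt3/2$. In case (a), $\|y\|=1$. In case (b), $\|y\|\le\mu^{-3/2}e^{2d\omega}$.

**Proof** *Step 1: strings.* Every positive definite $s\times s$ matrix $G$ is orthogonally similar to one whose elimination pivots all equal $(\det G)^{1/s}$. This is the geometric mean decomposition [12]. To prove it, take as first basis vector a unit vector with that Rayleigh quotient, and apply induction to the Schur complement.

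In case (a), apply this to $\operatorname{diag}(\mu,L)$, and let $f_1,f_2$ be vectors with the resulting Gram matrix.

In case (b), take the direct sum of $\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}$ and $(s-1)/2$ copies of $\operatorname{diag}(\mu,L)$, indexed by $0,\dots,s$. The Schur complement of its $(0,0)$ entry has determinant $\sigma^{s+1}$. Equalize the pivots of this complement by an orthogonal change of the coordinates $1,\dots,s$. Let $f_0,\dots,f_s$ have the resulting Gram matrix, so that $\|f_0\|=1$.

In both cases we call this sequence a *string*. Its Gram spectrum lies in $[\mu,L]$, and $\sum_{l=1}^s\|f_l\|^2=s$. Each $f_l$ with $l\ge1$ has squared distance $\gamma$ from the span of its predecessors.

*Step 2: the columns outside the support.* We form $d+t$ batches of auxiliary vectors. The first $d$ are *preparatory* and have size $m_j=M-1$. The last $t$ are *main* and have size $m_j=M$.

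Let $Q=\max\{0,\lfloor(M-2)/(2s)\rfloor\}$. For each integer $a\in[1-s,t-1]$ take $2Q$ copies of the string, with all copies lying in mutually orthogonal spaces. Distribute the vectors as follows.

- For $l\ge1$, put $f_l$ in the $(a+l)$-th main batch if $1\le a+l\le t$.
- In case (b), put the vectors $f_0$ of the copies with $a\ge0$ in the preparatory batches, at most $M-2$ in each. This is possible because $2Qt\le(M-2)d$.
- Discard all other string vectors.

Complete each batch with new unit vectors orthogonal to everything so far. Batch $j$ receives at least one new vector, and we call one of them $c_j$.

Let $\rho_j$ be the sum of the squared distances of the vectors of batch $j$ from the span of the earlier batches. The squared norms in each batch have mean $1$, so $\rho_j\le M$. From the $s$-th main batch on, every string vector has all its predecessors in earlier batches. For these batches,
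$$\rho_j=2Qs\gamma+M-2Qs\le M\gamma+2s+1.$$
Hence (D.1) gives
$$\sum_{j>d}\rho_j\le\frac K{32\mu}.\tag{D.2}$$

Mix batch $j$ by the orthogonal real Fourier matrix of order $m_j$, obtaining a set $W_j$ of $m_j$ columns. Assign the constant Fourier vector to $c_j$. In a main batch, pair the string vectors that have the same $a$ and $l$, and assign to each pair the cosine and sine vectors of one frequency.

The vectors of a batch are mutually orthogonal, both before and after the earlier batches are projected out. Since $\cos^2+\sin^2=1$, every column in $W_j$ has norm $1$ and squared distance $\rho_j/m_j$ from the span of $W_1,\dots,W_{j-1}$. For preparatory batches this is immediate, as all their vectors are orthonormal.

*Step 3: the support columns.* Put $\nu=2\mu$ and $K'=K-d\ge\max\{2,K/2\}$. Choose positive numbers $\alpha_j$ with
$$2\nu/K'\ge\alpha_1^2>\dots>\alpha_{d+t}^2>\nu/K',$$
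and put $u_j=\alpha_j\sqrt{\rho_j}$. Then $\alpha_1<1$ and $u_j^2\le8\mu$. By (D.2), $\sum_{j>d}u_j^2\le1/4$.

Let $A_T'A_T=G_1\oplus G_2$, with the blocks and the signal defined as follows.

- On $\{1,\dots,d\}$, $G_1$ is tridiagonal with diagonal entries $1$ and off-diagonal entries $-(1-\nu)/2$. With $\cosh\omega'=1/(1-\nu)$, put
$$x_j=\frac{\sinh((d+1-j)\omega')}{\mu\sinh\omega'}\ge\frac1\mu,\qquad\langle A_j,c_j\rangle=\frac{u_j}{x_j}.$$
- On $\{d+1,\dots,K\}$, $G_2$ has diagonal entries $1$ and all other entries $-(1-\nu)/(K'-1)$. For these indices $i$ and for $j>d$, put
$$x_i=(\nu K')^{-1/2},\qquad\langle A_i,c_j\rangle=u_j\sqrt{\nu/K'}.$$

All other inner products between support columns and auxiliary vectors are zero.

The spectrum of $G_1\oplus G_2$ lies in $[2\mu,2-2\mu]$. The matrix $D=(\langle A_i,c_j\rangle)_{i\in T,\,j\le d+t}$ satisfies $\|D\|^2\le\max\{8\mu^3,\nu/4\}\le\mu\delta$. Taking Schur complements shows that
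$$\mu I\preceq\begin{pmatrix}G_1\oplus G_2&D\\D'&I\end{pmatrix}\preceq LI.$$
The remaining auxiliary vectors are orthogonal to this system and have Gram spectrum in $[\mu,L]$. The mixing in Step 2 preserves the spectrum. So $A$ exists and is admissible.

Write $y=y_1+y_2$ according to the two blocks. Then $\|y_2\|=1$, and $y_1=0$ in case (a). In case (b), as in Appendix C, $\langle A_j,y_1\rangle=0$ for $2\le j\le d$, and $\|y_1\|\le x_1$. Also $\sqrt\mu\le\omega\le\omega'\le2\omega$, because $\cosh2\omega\ge1+4\mu\ge1/(1-\nu)$. Hence $\|y\|\le\sqrt2\,x_1\le\mu^{-3/2}e^{2d\omega}$.

*Step 4: the run of MOLS.* We show by induction that
$$T^k=\{1,\dots,\min(k,d)\}\cup W_1\cup\dots\cup W_k\qquad(k\le d+t).$$
Suppose this holds for some $k<d+t$. The residual is an orthogonal sum $r^k=r_1+r_2$. Here $r_1$ is the residual of $y_1$ with respect to the vectors $A_j,c_j$ with $j\le\min(k,d)$, and $r_2=y_2-\sum_{d<j\le k}u_jc_j$. We compare the scores of the three kinds of unselected columns.

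First let $j>k$. The vector $c_j$ is orthogonal to all selected columns, so each $i\in W_j$ has $g_i^k=u_j/\sqrt{m_j}$. Also $h_i^k\ge\rho_j/m_j$, with equality for $j=k+1$. Thus the columns of $W_{k+1}$ have score $\alpha_{k+1}$, and those of later batches have smaller scores.

Next let $d<i\le K$, and put $v=\sum_{d<j\le k}u_j^2$. The squared score of $i$ is
$$\frac{(\nu/K')(1-v)^2}{1-\nu v/K'}\le\frac\nu{K'}<\alpha_{k+1}^2.$$

Finally let $k<d$. Since $G_1$ is tridiagonal, $g_j^k=0$ for $k+2\le j\le d$. Therefore
$$x_{k+1}g_{k+1}^k=\langle y_1,r_1\rangle=\|r_1\|^2\ge\mu x_{k+1}^2,$$
so the index $k+1$ has score at least $\mu x_{k+1}\ge1>\alpha_1$.

MOLS thus selects exactly $\{k+1\}\cup W_{k+1}$ if $k<d$, and exactly $W_{k+1}$ otherwise. This completes the induction, and
$$\|r^{d+t}\|^2\ge1-\sum_{j>d}u_j^2\ge\frac34.\qquad\square$$
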